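# The asymptotic gap between smoothed and unsmoothed quantile QIF estimators for varying coefficient models with longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratic inference function (QIF) of a quantile varying coefficient model is discontinuous, so its minimizer is replaced in practice by an induced smoothing estimator. We determine how far apart the two estimators are. We consider $n$ subjects with bounded cluster sizes, regular design and error densities, known weights, and at least two basis matrices whose moment covariance is uniformly nonsingular. The coefficients are $r$-smooth, and the splines have $K$ subintervals with $n^{1/(2r+1)}\lesssim K\le n^{1/2-c}$. Both objectives are minimized over a small fixed neighborhood of the truth. For bandwidths in a range around the standard error, the $L_2$ distance between the estimators has exact order $(K/n)^{2/3}$, and we give its deterministic equivalent in the information norm. This exceeds the usual Bahadur remainder $(K/n)^{3/4}$, and the excess comes from the unsmoothed estimator. Exact minimization lowers the QIF by asymptotically three times the amount that a quadratic objective would give over the same distance. As a consequence, under undersmoothing, the standardized minimum of the unsmoothed QIF is asymptotically standard normal if and only if $K=o(n^{2/5})$. No such threshold arises when the QIF is evaluated at the smoothed estimator.

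**Keywords** Bahadur representation · Cube root asymptotics · Induced smoothing · Longitudinal data · Quadratic inference function · Varying coefficient model

## 1 Introduction

Varying coefficient models (Hastie and Tibshirani 1993) allow the effect of each covariate in a longitudinal study to change with time. For subject $i$, observed at times $t_{i1},\dots,t_{im_i}$, the model is

$$
y_{ij}=X_{ij}^T\alpha(t_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i, \tag{1}
$$

where $X_{ij}\in\mathbb R^p$, the functions $\alpha=(\alpha_1,\dots,\alpha_p)^T$ are unknown, and $\epsilon_{ij}$ has conditional $\tau$-th quantile zero.

Kim (2007) and Wang et al. (2009) fitted such models by splines and the check loss. Within-subject correlation can be exploited through the quadratic inference function (QIF) of Qu et al. (2000), which combines more estimating equations than there are parameters. Qu and Li (2006) used it for varying coefficient mean regression, and Leng and Zhang (2014) for linear quantile regression. Zhao et al. (2020) developed it for model (1). Their objective is a step function, so they compute an estimator by the induced smoothing of Brown and Wang (2005) and keep the unsmoothed minimizer as a theoretical benchmark. Their Theorems 1 and 2 give the same convergence rate for both. We ask how large the difference between these two estimators is, and which of them is responsible for it.

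Existing theory suggests an answer. The remainder in the linear representation of a sample quantile has order $n^{-3/4}$ (Bahadur 1966; Kiefer 1967). Franguridi et al. (2020) obtained nearly this order for exactly identified quantile moment conditions. Representations for series quantile regression were given by Belloni et al. (2019) and Cattaneo et al. (2024), and for $K$ local basis functions the corresponding bound is $(K/n)^{3/4}$ up to logarithms. One might therefore expect the two QIF estimators to agree to that order.

Slower rates are known in other problems with discontinuous objectives (Chernoff 1964; Kim and Pollard 1990). The closest result is that of Hong and Li (2023), who showed that overidentified estimators with discontinuous moments converge at the rate $n^{-1/3}$ when the moments are misspecified; see also Kang et al. (2025). Subbotin (2007) studied a related second-order effect for rank correlation estimators. These results concern a fixed number of parameters.

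We show that a cube root effect governs the QIF in the correctly specified model (1), and that it obeys a law of large numbers as the number of knots grows. Our conditions require bounded cluster sizes, regular densities, known weights, a uniformly nonsingular moment covariance and $n^{1/(2r+1)}\lesssim K\le n^{1/2-c}$. Minimization is over a small fixed neighborhood of $\alpha$. With the bandwidth of Brown and Wang, the smoothed estimator is within $(K/n)^{3/4}$ of its linear approximation, up to logarithms. The unsmoothed estimator is at a distance of exact order $(K/n)^{2/3}$ from both. We find deterministic equivalents for this distance and for the decrease in the objective, and these are linked by a factor of three that does not depend on the distribution. The decrease accumulates over the knots. For undersmoothed fits, it invalidates the usual calibration of the unsmoothed goodness-of-fit statistic once $K$ reaches the order $n^{2/5}$.

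The main difficulty is that the local objective has growing dimension, so there is no limit process to which an argmax theorem applies. We condition on the signs of the errors, compare the maximum of the resulting process with that of a Gaussian field, and recover the norm of the maximizer from the scaling of that field.

Section 2 defines the estimators and states the main results. Section 3 treats goodness-of-fit testing, Section 4 gives an example with an explicit constant, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 The two estimators

Divide $[0,1]$ into subintervals $I_1,\dots,I_K$ whose lengths have bounded ratios. Let $B(t)$ be $\sqrt K$ times the vector of the $K+d-1$ B-splines of fixed order $d\ge1$ that sum to one. Put $U_{ij}=X_{ij}\otimes B(t_{ij})\in\mathbb R^q$, where $q=p(K+d-1)$. For $\gamma\in\mathbb R^q$, let $\alpha_\gamma$ be the corresponding vector of splines, so that $U_{ij}^T\gamma=X_{ij}^T\alpha_\gamma(t_{ij})$. Then $\|\alpha_\gamma\|_2\asymp\|\gamma\|$ (de Boor 2001).

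Let $U_i=(U_{i1},\dots,U_{im_i})^T$, and let $\Gamma_i$ be a diagonal weight matrix. Let $M_{1i}=I,M_{2i},\dots,M_{vi}$ be symmetric basis matrices, where $v\ge2$ is fixed. Write $w_{ij}\in\mathbb R^{vq}$ for the vector that stacks the $j$-th columns of $U_i^T\Gamma_iM_{1i},\dots,U_i^T\Gamma_iM_{vi}$. With $\psi_\tau(x)=\tau-I(x<0)$, define

$$
S_i(\gamma)=\sum_jw_{ij}\psi_\tau(y_{ij}-U_{ij}^T\gamma),\qquad
S(\gamma)=\frac1n\sum_iS_i(\gamma),\qquad
\Sigma_n(\gamma)=\frac1n\sum_iS_i(\gamma)S_i(\gamma)^T .
$$

The QIF is

$$
Q_n(\gamma)=nS(\gamma)^T\Sigma_n(\gamma)^{-1}S(\gamma), \tag{2}
$$

where the Moore–Penrose inverse is used if necessary.

Induced smoothing replaces $S_i$ by

$$
\tilde S_i(\gamma)=E_N\,S_i(\gamma+bK^{-1/2}\Omega^{1/2}N),\qquad N\sim N(0,I_q). \tag{3}
$$

This amounts to replacing $\psi_\tau(x)$ by $\tau-\Phi(-x/b_{ij})$, where $b_{ij}=b(U_{ij}^T\Omega U_{ij}/K)^{1/2}$. Under the conditions below $b_{ij}\asymp b$, so we call $b$ the bandwidth. Define $\tilde S$, $\tilde\Sigma_n$ and $\tilde Q_n$ from $\tilde S_i$ as before.

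Almost every point is a local minimizer of the step function $Q_n$, so the region of minimization has to be specified. We take

$$
\hat\gamma\in\mathop{\rm argmin}_{\gamma\in\mathcal G}Q_n(\gamma),\qquad
\tilde\gamma\in\mathop{\rm argmin}_{\gamma\in\mathcal G}\tilde Q_n(\gamma),\qquad
\mathcal G=\{\gamma:\|\alpha_\gamma-\alpha\|_\infty\le\zeta\},
$$

where $\zeta>0$ is a sufficiently small constant. Any measurable choice of minimizers is allowed. We write $\hat\alpha=\alpha_{\hat\gamma}$ and $\tilde\alpha=\alpha_{\tilde\gamma}$.

### 2.2 Linear approximation

Let $\mathcal D_i=(m_i,\{t_{ij},X_{ij}\}_j)$ be the design of subject $i$, and let $f_{ij}$ be the density at zero of $\epsilon_{ij}$ given $\mathcal D_i$. We omit the index $i$ for a generic subject. The symbol $P$ denotes expectation over that subject with all other arguments held fixed. Put

$$
a_{ij}(\gamma)=U_{ij}^T\gamma-X_{ij}^T\alpha(t_{ij}),\qquad
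S_i^0=\sum_jw_{ij}\psi_\tau(\epsilon_{ij}),\qquad S^0=\frac1n\sum_iS_i^0,
$$

$$
\Sigma=E(S_i^0S_i^{0T}),\qquad D=P\sum_jf_jw_jU_j^T,\qquad H=D^T\Sigma^{-1}D,\qquad \|x\|_H^2=x^THx .
$$

The linearized score, the linear estimator and the associated multiplier are

$$
S^L(\gamma)=S^0-P\sum_jf_jw_ja_j(\gamma),\qquad
\bar\gamma=\mathop{\rm argmin}_\gamma S^L(\gamma)^T\Sigma^{-1}S^L(\gamma),\qquad
\lambda=\Sigma^{-1}S^L(\bar\gamma). \tag{4}
$$

Both $\bar\gamma$ and $\lambda$ are affine functions of $S^0$, and $D^T\lambda=0$. The vector $\bar\gamma$ includes the spline approximation bias and has covariance $H^{-1}/n$. We use the two scales

$$
\rho=(K/n)^{1/2},\qquad \delta=\rho^{4/3}=(K/n)^{2/3}.
$$

### 2.3 Theoretical properties

We impose the following conditions, in which $c$ and $C$ are positive constants.

- **(C1)** The subjects are independent and identically distributed, with $m_i\le C$ and $c\le\|X_{ij}\|\le C$. Given $m_i$, each $t_{ij}$ and each pair $(t_{ij},t_{ij'})$, $j\ne j'$, has a density bounded by $C$. The matrices $M_{ki}$ and $\Gamma_i$ are known bounded functions of $\mathcal D_i$, and the diagonal entries of $\Gamma_i$ are at least $c$.
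- **(C2)** $\Pr(\epsilon_{ij}<0\mid\mathcal D_i)=\tau$. Given $\mathcal D_i$, the errors have a continuously differentiable joint density $f$ with $f\ge c$ on $[-c,c]^{m_i}$. Its bivariate marginals are bounded by $C$, and $\int(f+|\partial_jf|)\,du_{-j}\le C$ for all $j$ and $u_j$.
- **(C3)** The smallest eigenvalue of $\Sigma$ is at least $c$.
- **(C4)** Each $\alpha_l$ is Hölder of order $r$, where $1/2<r\le d$, and $cn^{1/(2r+1)}\le K\le n^{1/2-c}$.
- **(C5)** $\Omega$ is nonrandom with eigenvalues in $[c,C]$, and the nonrandom bandwidth satisfies $\rho^{4/3-c}\le b\le\rho^{2/3+c}$.

Condition (C1) allows $\Gamma_i=I$, as well as the known density weights in the theory of Zhao et al. (2020). Condition (C2) covers multivariate normal and $t$ errors, centered at their $\tau$-th quantiles, whose scale matrices have eigenvalues in $[c,C]$. Conditioning on the whole design makes all the QIF moments valid.

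Condition (C3) excludes redundant moments. For the compound symmetry basis it holds, for example, if both $m_i=1$ and $m_i\ge2$ have positive probability, and the time densities and $E(X_{ij}X_{ij}^T\mid m_i,t_{ij})$ are bounded below. The single visits then control the first block, and the invertibility of $M_{2i}$ for $m_i\ge2$ controls the second.

Condition (C4) includes the usual choice $K\asymp n^{1/(2r+1)}$ for every $r>1/2$. Condition (C5) always includes the Brown–Wang bandwidth $b\asymp\rho$, which is the order of the standard error of a fitted value. The scaling of Zhao et al. (2020) corresponds to $b\asymp K/\sqrt n$ with $K\asymp n^{1/(2r+1)}$, and it satisfies (C5) when $r>3/2$.

**Theorem 1** *Let $e_n=\rho b^{1/2}+\rho^2b^{-1/2}$. Under (C1)–(C5), there is a constant $C$ such that*

$$
\|\tilde\gamma-\bar\gamma\|=O_p\{e_n(\log n)^C\}=o_p\{(K/n)^{2/3}\}.
$$

**Remark 1** The bound $e_n$ is smallest at the Brown–Wang bandwidth $b=\rho$, where it equals $2(K/n)^{3/4}$.

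The unsmoothed estimator is described by a Gaussian field. Let $\chi(x,x')=(|x|+|x'|-|x-x'|)/2$ be the covariance function of two-sided Brownian motion. For $\mu\in\mathbb R^{vq}$, let $W_\mu$ be the continuous centered Gaussian field on $\mathbb R^q$ with

$$
\operatorname{cov}\{W_\mu(u),W_\mu(u')\}=\frac4K\,P\sum_jf_j\,(w_j^T\mu)^2\,\chi(U_j^Tu,U_j^Tu'). \tag{5}
$$

Define

$$
\Theta(\mu)=E\sup_{u\in\mathbb R^q}\{W_\mu(u)-\|u\|_H^2\},\qquad \theta_n=E\,\Theta(\lambda/\rho). \tag{6}
$$

The number $\theta_n$ is nonrandom and does not depend on $b$, $\Omega$ or $\zeta$.

**Theorem 2** *Under (C1)–(C5), $0<\liminf\theta_n\le\limsup\theta_n<\infty$, and*

$$
\|\hat\gamma-\tilde\gamma\|_H^2=\frac{\theta_n}{3}\Big(\frac Kn\Big)^{4/3}\{1+o_p(1)\}, \tag{7}
$$

$$
Q_n(\tilde\gamma)-Q_n(\hat\gamma)=\theta_n\,K^{4/3}n^{-1/3}\{1+o_p(1)\}. \tag{8}
$$

*Both statements also hold with $\bar\gamma$ in place of $\tilde\gamma$. In particular, $c\le(n/K)^{2/3}\|\hat\alpha-\tilde\alpha\|_2\le C$ with probability tending to one, and*

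$$
\frac{Q_n(\tilde\gamma)-Q_n(\hat\gamma)}{n\|\hat\gamma-\tilde\gamma\|_H^2}\ \xrightarrow{\ p\ }\ 3. \tag{9}
$$

**Remark 2** Since $\delta=o(\rho)$, the two estimators are equivalent to first order. At the next order, it is the benchmark $\hat\gamma$ that departs from the linear approximation. The cause is overidentification. If $v=1$, then $\lambda=0$, and Lemma 3 below gives $\|\hat\gamma-\bar\gamma\|=O_p\{(K/n)^{3/4}(\log n)^C\}$.

The order $\delta$ has a simple informal explanation. When $v\ge2$, the equations leave a residual of size $\rho$. A displacement of size $x$ changes the score by noise of size $\rho\sqrt x$, which can be used to cancel part of that residual. The gain is of order $\rho^2\sqrt x$ and the cost is of order $x^2$, and these balance at $x=\delta$.

**Remark 3** If $Q_n$ were a quadratic function with Hessian $2nH$, the ratio in (9) would be one. The factor three is a pathwise counterpart, in growing dimension, of an identity for two-sided Brownian motion $\mathbb B$:

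$$
E\max_x\{\mathbb B(x)-x^2\}=3E\mathbb C^2,\qquad \mathbb C=\mathop{\rm argmax}_x\{\mathbb B(x)-x^2\}; \tag{10}
$$

see Groeneboom (2011) and Janson (2013).

**Remark 4** The proofs also cover three variants. The set $\mathcal G$ may be replaced by the sup-norm ball of radius $\zeta/2$ around a uniformly consistent pilot estimator. The weight matrices may be frozen at a pilot spline estimator with $L_2$ error $O_p(\rho)$, as in the two-stage method of Zhao et al. (2020). Finally, $\hat\gamma$ need only minimize $Q_n$ to within $o_p(K^{4/3}n^{-1/3})$.

## 3 Goodness-of-fit testing

The minimized QIF is used to test the moment conditions, with $\nu=(v-1)q$ degrees of freedom (Qu et al. 2000; Qu and Li 2006). When $\nu\to\infty$, chi-squared calibration amounts to a normal approximation for the standardized statistic, as in Donald et al. (2003). Define

$$
\hat T=\frac{Q_n(\hat\gamma)-\nu}{\sqrt{2\nu}},\qquad
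\tilde T=\frac{Q_n(\tilde\gamma)-\nu}{\sqrt{2\nu}} .
$$

**Theorem 3** *Assume (C1)–(C5) and the undersmoothing condition $nK^{-2r}=o(\sqrt K)$.*

*(i) $\tilde T\to N(0,1)$ in distribution. If $b\asymp\rho$, the same holds for $\{\tilde Q_n(\tilde\gamma)-\nu\}/\sqrt{2\nu}$.*

*(ii) The unsmoothed statistic satisfies*

$$
\hat T=\tilde T-\frac{\theta_n}{\sqrt{2(v-1)p}}\Big(\frac{K}{n^{2/5}}\Big)^{5/6}\{1+o_p(1)\}.
$$

*Hence $\hat T\to N(0,1)$ in distribution if and only if $K=o(n^{2/5})$, and $\hat T\to-\infty$ in probability if $K/n^{2/5}\to\infty$.*

**Remark 5** When $r>1$, the assumptions admit values of $K$ on both sides of the threshold. If $K/n^{2/5}\to\infty$, the usual upper-tail test based on exact minimization has null rejection probability tending to zero. The test based on $\tilde T$ keeps its nominal level.

## 4 An example

The constant can be evaluated for piecewise constant fits. Let $p=d=1$ with equal subintervals, let $\alpha$ be Lipschitz, and take $m_i=2$. The times are uniform, the covariates are symmetric random signs, and all four variables are independent. The errors are independent of the design and satisfy (C2), with common marginal density $f_0$ at zero. Put $\sigma^2=\tau(1-\tau)$, and let $\varrho$ be the correlation of the two error signs. We use $\Gamma_i=I$ and the compound symmetry basis, so that $w_{i1}=(U_{i1}^T,U_{i2}^T)^T$ and $w_{i2}=(U_{i2}^T,U_{i1}^T)^T$.

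Since $P(U_jU_j^T)=I$ and $P(U_1U_2^T)=0$,

$$
\Sigma=2\sigma^2\begin{pmatrix}I&\varrho I\\ \varrho I&I\end{pmatrix},\qquad
D=2f_0\begin{pmatrix}I\\0\end{pmatrix},\qquad
H=H_0I,\quad H_0=\frac{2f_0^2}{\sigma^2(1-\varrho^2)} .
$$

Thus (C3) holds. The first block of $\lambda$ is zero, and its second block is that of $S^0/(2\sigma^2)$. It follows that $\|\lambda/\rho\|^2\to1/(2\sigma^2)$ in mean square.

When the first block of $\mu$ is zero, put $x=\sqrt Ku$. By (5), the field $W_\mu(u)-\|u\|_H^2$ has the law of

$$
\frac1K\sum_{k=1}^K\{(8f_0)^{1/2}\|\mu\|\,\mathbb B_k(x_k)-H_0x_k^2\},
$$

where the $\mathbb B_k$ are independent two-sided Brownian motions. Brownian scaling and (10) give $\theta_n\to3(4f_0/\sigma^2)^{2/3}H_0^{-1/3}E\mathbb C^2$. Therefore, for $cn^{1/3}\le K\le n^{1/2-c}$ and under (C5),

$$
\Big(\frac nK\Big)^{4/3}\|\hat\alpha-\tilde\alpha\|_2^2\ \xrightarrow{\ p\ }\
\frac{\{\tau(1-\tau)\}^{2/3}(1-\varrho^2)^{4/3}}{f_0^2}\,E\mathbb C^2 ,
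$$

where $E\mathbb C^2\approx0.2636$ (Groeneboom and Wellner 2001).

For comparison, the integrated variance of the linear estimator is $K/(nH_0)$. At the median, the leading term of the squared gap is about $0.84\{(1-\varrho^2)K/n\}^{1/3}$ times that variance. This ratio decays slowly: with $\varrho=0$ and $n/K=100$ it is $0.18$.

## 5 Concluding remarks

Under (C1)–(C5), the distance between the smoothed and unsmoothed QIF estimators is created by exact minimization, which fits the local noise in the step function. The effect is of second order for the curves. For the goodness-of-fit statistic it is of first order once $K$ reaches $n^{2/5}$.

Several questions remain open. We compare the estimators with each other and with their linear approximation, and we do not prove an ordering of their risks about the true $\alpha$. We show that $\theta_n$ converges only in the example of Section 4. The theory also does not cover estimated density weights, a data-dependent $\Omega$, or growing cluster sizes.

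## Appendix: Technical proofs

### A.1 Preliminaries

Constants may change from line to line, and $\ell$ denotes a quantity of the form $C(\log n)^C$. By (C4), $\rho\le n^{-1/4}$ and $\sqrt K\rho\le n^{-c}$. Hence $\ell$ times any positive power of either quantity tends to zero. The scalar concentration inequalities used below can be found in Boucheron et al. (2013).

Choose $\gamma^0$ with $\|\alpha_{\gamma^0}-\alpha\|_\infty\le CK^{-r}\le C\rho$ (de Boor 2001). Set

$$
\mathcal B=\{\gamma:\|\gamma-\gamma^0\|\le\rho\log n\},\qquad
\mathcal M=\{\mu:\|\mu\|_\infty\le K^{-1/2}\log n\},\qquad \mu_n=\lambda/\rho .
$$

For large $n$ we have $\mathcal B\subset\mathcal G$. The vector $w_{ij}$ has boundedly many nonzero entries. Each is $O(\sqrt K)$ and belongs to a spline that is active at a visit of subject $i$. Consequently $|w_{ij}^T\mu|\le\ell$ on $\mathcal M$, and $\|P\sum_jw_jw_j^T\|\le C$.

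For $x\in\mathbb R^q$, let $x_{(k)}$ contain the $pd$ coordinates active on $I_k$, and put $|x|_k=\sqrt K\|x_{(k)}\|$. Then

$$
\sum_k|x|_k^2\le dK\|x\|^2,\qquad |U_{ij}^Tx|\le C|x|_k\quad\text{if }t_{ij}\in I_k .
$$

Since $n\rho/K\ge n^{1/4}$, Bernstein's inequality and a union bound over $k$ and dyadic $z$ give

$$
\#\{i:\text{ some }t_{ij}\in I_k,\ \min_j|\epsilon_{ij}|\le z\}\le C\frac nK\min(z,1)
\quad\text{for all }k\text{ and }\rho\le z\le\infty. \tag{A.1}
$$

The exceptional event has probability smaller than every power of $1/n$. By the sparsity of $w_{ij}$, (A.1) implies

$$
\Big\|\frac1n\sum_{i,j}w_{ij}w_{ij}^T\,I(\min_{j'}|\epsilon_{ij'}|\le z)\Big\|\le C\min(z,1), \tag{A.2}
$$

and the same bound holds with $U_{ij}$ in place of $w_{ij}$.

We also need a uniform form of Bernstein's inequality. Let $P_n$ be the average over subjects. Consider functions $g$ of one subject, indexed by a subset of a Euclidean ball of dimension $O(K)$. Suppose that the radius, and the Lipschitz constant of $g$ in the index, are at most powers of $n$. A union bound over a net of cardinality $n^{CK}$ shows that, with probability tending to one,

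$$
|(P_n-P)g|\le\ell\{\rho(Pg^2)^{1/2}+\rho^2\|g\|_\infty\}+n^{-2}\quad\text{for all }g. \tag{A.3}
$$

**Lemma 1** *The eigenvalues of $H$ lie in $[c,C]$. With probability tending to one,*

$$
\|\lambda\|_\infty+\|\bar\gamma-\gamma^0\|_\infty\le C(\log n/n)^{1/2}.
$$

*In particular, $\mu_n\in\mathcal M$, $\bar\gamma\in\mathcal B$, and $|a_j(\bar\gamma)|\le\ell\rho$ for every design value. Moreover, $E\|\mu_n\|^2\asymp1$, and each coordinate of $\mu_n$ has fourth moment at most $CK^{-2}$.*

*Proof.* Both $\Sigma$ and $D$ have bounded norm. Since $M_{1i}=I$ and $f_j\ge c$, the first block of $D$ satisfies

$$
D_1\succeq cP\sum_jU_jU_j^T\succeq c\Sigma_{11}\succeq cI .
$$

This proves the claim about $H$. By (4),

$$
A\begin{pmatrix}\lambda\\ \bar\gamma-\gamma^0\end{pmatrix}=\begin{pmatrix}S^L(\gamma^0)\\0\end{pmatrix},
\qquad A=\begin{pmatrix}\Sigma&D\\D^T&0\end{pmatrix},\qquad \|A^{-1}\|\le C .
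$$

We next bound the absolute row sums of $A^{-1}$. Write $S_i^0=\sum_js_{ij}$, where $s_{ij}$ collects the terms containing $B(t_{ij})$. Let $\Sigma_0=P\sum_js_js_j^T$. Let $D_0$ collect the terms of $D$ in which both spline factors are evaluated at the same visit. By Cauchy–Schwarz $\Sigma_0\succeq c\Sigma$, and the first block of $D_0$ is $D_1$. Hence the matrix $A_0$ formed from $\Sigma_0$ and $D_0$ has bounded norm and bounded inverse. It is banded when its rows and columns are ordered by spline index.

The inverse of a positive definite matrix with bounded bandwidth and spectrum in $[c,C]$ has entries that decay geometrically away from the diagonal (Demko et al. 1984). Thus $A_0^{-1}=A_0(A_0^2)^{-1}$ has bounded absolute row sums. The entries of $A-A_0$ are $O(1/K)$, because the pair densities are bounded. Therefore

$$
\|(A-A_0)A^{-1}x\|_\infty\le CK^{-1/2}\|A^{-1}x\|\le C\|x\|_\infty .
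$$

The identity $A^{-1}=A_0^{-1}-A_0^{-1}(A-A_0)A^{-1}$ now bounds the row sums of $A^{-1}$.

Each coordinate of $S^L(\gamma^0)-S^0$ is $O(\rho/\sqrt K)=O(n^{-1/2})$. Each coordinate of $S_i^0$ is centered, has bounded variance and is bounded by $C\sqrt K$. The sup-norm bound and the upper moment bounds follow from the inequalities of Bernstein and Rosenthal. Finally,

$$
\lambda=\Pi S^L(\gamma^0),\qquad \Pi=\Sigma^{-1}-\Sigma^{-1}DH^{-1}D^T\Sigma^{-1},
$$

and $\Sigma^{1/2}\Pi\Sigma^{1/2}$ is a projection of rank $\nu$. Hence $E\|\lambda\|^2\ge\operatorname{tr}(\Pi)/n\ge c\rho^2$. ∎

### A.2 Expansion of the objectives

**Lemma 2** *For nonrandom $R$ with $\rho\le R\le\infty$,*

$$
E\sup_{\|\gamma-\gamma^0\|\le R}\|S(\gamma)-S^0-ES(\gamma)\|\le C\rho\{\min(R,1)\log n\}^{1/2}.
$$

*The same bound holds for $\tilde S$, with $R+b$ in place of $R$ on the right.*

*Proof.* Fix $z\ge\rho$ and an integer $1\le s\le K$. Consider a set $\mathcal K$ of at most $s$ subintervals and a vector $\gamma$ with $|\gamma-\gamma^0|_k\le z$ for $k\in\mathcal K$. Let $x_i$ be the part of $S_i(\gamma)-S_i^0$ that comes from sign changes at visits in these subintervals. Let $V(z,s)$ be the supremum of $\|n^{-1}\sum_i(x_i-Ex_i)\|$ over all such $\mathcal K$ and $\gamma$.

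Symmetrize with independent random signs $\varsigma_i$ and condition on the data. On each subinterval, the residual signs are determined by half-spaces in $\mathbb R^{pd}$. There are therefore at most $n^{Cs}$ distinct arrays $(x_i)$. A sign change requires $|\epsilon_{ij}|\le Cz$. With $z'=\min(z,1)$, (A.1) and (A.2) give

$$
\sum_i\|x_i\|^2\le Csnz',\qquad \Big\|\sum_ix_ix_i^T\Big\|\le Cnz' .
$$

For each array, $\|n^{-1}\sum_i\varsigma_ix_i\|$ has mean at most $C(sz'/n)^{1/2}$. It is a convex function of the signs with Lipschitz constant $C(z'/n)^{1/2}$, so its upper tail is sub-Gaussian on that scale. Taking the maximum over the arrays gives

$$
EV(z,s)\le C(sz'\log n/n)^{1/2}.
$$

The exceptional event in (A.1) contributes negligibly, since $\|x_i\|\le C\sqrt K$.

For $R\ge1$, use $V(\infty,K)$. For $R<1$, the subintervals with $|\gamma-\gamma^0|_k\le R$ contribute at most $V(R,K)$. For each $z=2R,4R,\dots$, at most $4dKR^2/z^2$ subintervals satisfy $z/2<|\gamma-\gamma^0|_k\le z$. The expected supremum is therefore at most

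$$
C\rho(\log n)^{1/2}\Big(R^{1/2}+\sum_zRz^{-1/2}\Big)\le C\rho(R\log n)^{1/2}.
$$

For $\tilde S$, apply this bound with radius $R+Cb\|N\|/\sqrt K$ and average over $N$ in (3). ∎

**Lemma 3** *With probability tending to one, $\hat\gamma$ and $\tilde\gamma$ belong to $\mathcal B$. Uniformly in $\gamma=\bar\gamma+x\in\mathcal B$,*

$$
\frac{Q_n(\gamma)}n=2\lambda^TS(\gamma)-\lambda^T\Sigma\lambda+\{1+o_p(1)\}\|x\|_H^2+O_p(\ell e\|x\|+\ell e^2), \tag{A.4}
$$

*where $e=\rho^{3/2}$. The same expansion holds for $\tilde Q_n$ and $\tilde S$, with $e=e_n$.*

*Proof.* We treat both cases together, omitting tildes and reading $b=0$ in the unsmoothed case. In either case $\rho(\rho+b)^{1/2}+b^2\le Ce$.

*Step 1: the weight matrix.* For $\gamma\in\mathcal B$, call subject $i$ affected if $|\epsilon_{ij}|\le|a_{ij}(\gamma)|+b\log n$ for some $j$. For the other subjects, $\|S_i(\gamma)-S_i^0\|\le n^{-10}$. By (A.1), the proportion of affected subjects is at most

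$$
\frac CK\sum_k(\rho+|\gamma-\gamma^0|_k+b\log n)\le\ell(\rho+b).
$$

The matrix Bernstein inequality (Tropp 2012), applied with $\|S_i^0\|^2\le CK$, gives $\|n^{-1}\sum_iS_i^0S_i^{0T}-\Sigma\|=O_p(\ell\rho)$. Also $|a_{ij}(\gamma)|\le\ell\sqrt K\rho\to0$ on $\mathcal B$. Hence (A.2) yields

$$
\sup_{\gamma\in\mathcal B}\|\Sigma_n(\gamma)-\Sigma\|=o_p(1).
$$

By Lemma 1, $|\lambda^TS_i(\gamma)|$ and $|\lambda^TS_i^0|$ are at most $\ell\rho$. Summing over the affected subjects, and using Cauchy–Schwarz for the first bound, gives

$$
\|\{\Sigma_n(\gamma)-\Sigma\}\lambda\|=O_p(\ell e),\qquad
|\lambda^T\{\Sigma_n(\gamma)-\Sigma\}\lambda|=O_p(\ell e^2) \tag{A.5}
$$

uniformly on $\mathcal B$.

*Step 2: localization.* The marginal error densities are Lipschitz by (C2). Thus, for every fixed $\gamma$,

$$
\|S^0+ES(\gamma)-S^L(\gamma)\|\le C\Big\{P\sum_ja_j(\gamma)^4\Big\}^{1/2}+Cb^2 . \tag{A.6}
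$$

On $\mathcal G$ we have $|a_j(\gamma)|\le C\zeta$. Lemma 2 and (A.6) then give, uniformly on $\mathcal G$,

$$
\|S(\gamma)\|\ge(c-C\zeta)\|\gamma-\gamma^0\|-O_p\{\rho(\log n)^{1/2}\}.
$$

The vector $S(\gamma)$ lies in the range of $\Sigma_n(\gamma)$, whose norm is bounded by (A.2). Hence $Q_n(\gamma)\ge cn\|S(\gamma)\|^2$. On the other hand, Step 1, Lemma 2 and (A.6) give $Q_n(\gamma^0)=O_p(n\rho^2)$. For small $\zeta$, every minimizer is therefore within $O_p\{\rho(\log n)^{1/2}\}$ of $\gamma^0$.

*Step 3: expansion.* We complete the square, as in the dual form of the continuously updated objective (Newey and Smith 2004). With $R(\gamma)=S(\gamma)-\Sigma_n(\gamma)\lambda$,

$$
Q_n(\gamma)/n=2\lambda^TS(\gamma)-\lambda^T\Sigma_n(\gamma)\lambda+R(\gamma)^T\Sigma_n(\gamma)^{-1}R(\gamma).
$$

For $\gamma=\bar\gamma+x\in\mathcal B$, the right side of (A.6) is at most $\ell\rho^2+C\sqrt K\|x\|^2+Cb^2$, and $\sqrt K\|x\|=o(1)$. Since $S^L(\gamma)=\Sigma\lambda-Dx$, Lemma 2 and (A.5) imply

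$$
\|R(\gamma)+Dx\|\le O_p(\ell e)+o(1)\|x\| .
$$

Substitution proves (A.4). ∎

*Proof of Theorem 1.* For $\mu\in\mathcal M$ and $\gamma,\gamma'\in\mathcal B$, put $x=\gamma-\gamma'$ and $g=\mu^T\{\tilde S_i(\gamma)-\tilde S_i(\gamma')\}$. Since the error densities are bounded, $Pg^2\le\ell\|x\|^2/b$, and clearly $\|g\|_\infty\le\ell$. The smoothed density of $\epsilon_j$ at $a$ is $f_j+O(|a|+b)$, so

$$
Pg=-\mu^TDx+O\{\ell(\rho+b)\|x\|\}.
$$

Apply (A.3), and then take $\mu=\mu_n$ and $\gamma'=\bar\gamma$. Since $D^T\lambda=0$, we obtain, uniformly on $\mathcal B$,

$$
\lambda^T\{\tilde S(\bar\gamma+x)-\tilde S(\bar\gamma)\}=O_p(\ell e_n\|x\|+\ell e_n^2).
$$

Now take $x=\tilde\gamma-\bar\gamma$. By Lemma 3 and $\tilde Q_n(\tilde\gamma)\le\tilde Q_n(\bar\gamma)$,

$$
c\|x\|^2\le O_p(\ell e_n\|x\|+\ell e_n^2),
$$

so $\|x\|=O_p(\ell e_n)$. Condition (C5) gives $e_n\le2\delta\rho^{c/2}$, and hence $\ell e_n=o(\delta)$. ∎

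### A.3 Conditioning on the signs

Let $\mathcal F$ be generated by all the designs and all the error signs. Then $\bar\gamma$ and $\lambda$ are $\mathcal F$-measurable, and the subjects are conditionally independent given $\mathcal F$. By (C2), every sign pattern of a subject has probability at least $c$ given the design. The univariate and bivariate error densities given $\mathcal F$ are therefore bounded, and the univariate ones are uniformly Lipschitz on each side of zero.

For fixed $\gamma$, put $S^*(\gamma)=E\{S(\gamma)\mid\mathcal F\}$.

**Lemma 4** *Uniformly on $\mathcal B$, $\lambda^TS^*(\gamma)=\lambda^T\Sigma\lambda+O_p(\ell\rho^3)$. If $b\asymp\rho$, the same holds with $E\{\tilde S(\gamma)\mid\mathcal F\}$ in place of $S^*(\gamma)$.*

*Proof.* Let $F^*_{ij}(a)=\Pr(\epsilon_{ij}<a\mid\mathcal F)-I(\epsilon_{ij}<0)$. This function depends only on subject $i$, is Lipschitz, and vanishes at zero. Moreover,

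$$
E\{F_{ij}^*(a)\mid\mathcal D_i\}=f_{ij}a+O(a^2).
$$

For $\mu\in\mathcal M$ and $\gamma\in\mathcal B$, set $g=\sum_j(w_j^T\mu)F_j^*\{a_j(\gamma)\}$. Then $\mu^TS^*(\gamma)=\mu^TS^0-P_ng$, with $\|g\|_\infty\le\ell$ and $Pg^2\le\ell\rho^2$. By (A.3),

$$
\mu^TS^*(\gamma)=\mu^TS^L(\gamma)+O_p(\ell\rho^2)
$$

uniformly. Take $\mu=\mu_n$, multiply by $\rho$, and use $\lambda^TS^L(\gamma)=\lambda^T\Sigma\lambda$.

In the smoothed case, $F_{ij}^*$ is replaced by its Gaussian convolution. This is bounded by $C(|a|+b)$, and its mean given the design is $f_{ij}a+O(a^2+b^2)$. The same argument therefore applies. ∎

Write $\bar a_{ij}=a_{ij}(\bar\gamma)$, and define

$$
\iota_{ij}(u)=I(\epsilon_{ij}<\bar a_{ij}+\delta U_{ij}^Tu)-I(\epsilon_{ij}<\bar a_{ij}),
$$

$$
z_i(u)=\frac{2}{n\delta^2}\sum_j(w_{ij}^T\lambda)\big[\iota_{ij}(u)-E\{\iota_{ij}(u)\mid\mathcal F\}\big],\qquad Z(u)=\sum_iz_i(u).
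$$

Given $\mathcal F$, the $z_i$ are independent and centered. When $\mu_n\in\mathcal M$,

$$
\sup_{i,u}|z_i(u)|\le\frac{\ell\rho}{n\delta^2}=\frac{\ell\rho^{1/3}}K=o(1/K). \tag{A.7}
$$

Since $\ell\rho^{3/2}=o(\delta)$, Lemmas 3 and 4 give

$$
\frac{Q_n(\bar\gamma)-Q_n(\bar\gamma+\delta u)}{n\delta^2}=Z(u)-\|u\|_H^2+o_p(1+\|u\|^2), \tag{A.8}
$$

uniformly over $\bar\gamma+\delta u\in\mathcal B$.

### A.4 Comparison with the Gaussian field

Let $\mathbb W$ be an isonormal Gaussian process on the functions $h(\mathcal D,j,s)$, with squared norm $P\sum_j\int h^2\,ds$. We realize the field in (5) as

$$
W_\mu(u)=2K^{-1/2}\,\mathbb W\big[f_j^{1/2}(w_j^T\mu)\{I(s<U_j^Tu)-I(s<0)\}\big]. \tag{A.9}
$$

In this realization $W_\mu$ is linear in $\mu$. For $t>0$, let $[u]_t$ be obtained by rounding each coordinate of $u$ toward zero to a multiple of $t/\sqrt K$.

**Lemma 5** *Let $Y=W_\mu$. Alternatively, let $Y=Z$ and $\mu=\mu_n$, with expectations taken given $\mathcal F$, on the event where $\mu_n\in\mathcal M$ and (A.2) holds for $z=\infty$. For fixed $t,M>0$ and large $n$,*

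$$
\Big\|\sup_u\frac{|Y(u)|}{t+\|u\|}\Big\|_{L^4}\le C(1+\|\mu\|)\,t^{-1/2}, \tag{A.10}
$$

$$
E\sup_{\|u\|\le M}|Y(u)-Y([u]_t)|\le C(1+\|\mu\|)\,t^{1/2}(1+M/t)^{1/4}. \tag{A.11}
$$

*The constant $C$ does not depend on $t$ or $M$.*

*Proof.* Split $Y$ according to the subinterval that contains the visit. This gives $Y(u)=\sum_kY_k(\sqrt Ku_{(k)})$, where each $Y_k$ is a process on $\mathbb R^{pd}$ with $Y_k(0)=0$. We first show that, for fixed $s\ge2$, every $x$ and every $t'\ge t$,

$$
\Big\|\sup_{\|x'-x\|\le t'}|Y_k(x')-Y_k(x)|\Big\|_{L^s}\le C_s\omega_k\sqrt{t'},
\qquad \sum_k\omega_k^2\le\frac{C(1+\|\mu\|^2)}K . \tag{A.12}
$$

For $W_\mu$, take $\omega_k^2=K^{-1}P\sum_j(w_j^T\mu)^2I(t_j\in I_k)$. The increments of $Y_k$ have variance at most $C\omega_k^2\|x-x'\|$. Dudley's entropy bound and Gaussian concentration give (A.12).

For $Z$, we use the maximal inequality of Pollard (1990, Section 7). For independent processes with bounded pseudodimension and envelopes $F_i$, it bounds the $L^s$ norm of the supremum of their centered sum by $C_s\|(\sum_iF_i^2)^{1/2}\|_{L^s}$. By Rosenthal's inequality, the latter is at most

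$$
C_s\Big\{\Big(\sum_iEF_i^2\Big)^{1/2}+\max_i\|F_i\|_\infty\Big\}.
$$

Apply this separately for each visit index $j$. The processes are built from half-spaces in $\mathbb R^{pd}$, so their pseudodimension is bounded. The envelope is $2|w_{ij}^T\lambda|/(n\delta^2)$ times the indicator that $\epsilon_{ij}$ lies in an interval of length $C\delta t'$. It is $o(1/K)$, as in (A.7). Since $n^2\delta^3=K^2$, (A.12) holds with

$$
\omega_k^2=K^{-2}\Big\{1+\sum_{t_{ij}\in I_k}(w_{ij}^T\lambda)^2\Big\}.
$$

Now put $R_k=\sup_x|Y_k(x)|/(t+\|x\|)$. Summing (A.12) over dyadic radii gives $\|R_k\|_{L^4}\le C\omega_kt^{-1/2}$. Furthermore,

$$
|Y(u)|\le\sum_kR_k(t+|u|_k)\le C\Big(K\sum_kR_k^2\Big)^{1/2}(t+\|u\|).
$$

This proves (A.10).

For (A.11), put

$$
T_k=\sup_{z\in\mathbb Z^{pd}}(1+\|z\|)^{-1/4}\sup_{\|x-tz\|\le t\sqrt{pd}}|Y_k(x)-Y_k(tz)| .
$$

Use (A.12) with $s=8pd$, and sum the $s$-th powers over $z$. This gives $\|T_k\|_{L^s}\le C\omega_k\sqrt t$. For $\|u\|\le M$, the inequalities of Cauchy–Schwarz and Jensen give

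$$
|Y(u)-Y([u]_t)|\le\sum_kT_k(1+|u|_k/t)^{1/4}\le C\Big(K\sum_kT_k^2\Big)^{1/2}(1+M/t)^{1/4}.
$$

Taking expectations completes the proof. ∎

**Lemma 6** *Fix $M$. Uniformly over $\|u\|,\|u'\|\le M$, the covariance $\operatorname{cov}\{Z(u),Z(u')\mid\mathcal F\}$ differs from (5), evaluated at $\mu=\mu_n$, by $o_p(1/K)$. Both covariances are uniformly $O_p(1/K)$.*

*Proof.* Multiplied by $K$, the conditional covariance equals

$$
\frac4{n\delta}\sum_i\sum_{j,j'}(w_{ij}^T\mu_n)(w_{ij'}^T\mu_n)\operatorname{cov}\{\iota_{ij}(u),\iota_{ij'}(u')\mid\mathcal F\}.
$$

By the density bounds and (A.2), the products of means and the terms with $j\ne j'$ contribute $O_p(\ell\delta)$. The product $\iota_{ij}(u)\iota_{ij}(u')$ is the indicator of an interval with endpoint $\bar a_{ij}$ and length $\delta\chi_{ij}$, where $\chi_{ij}=\chi(U_{ij}^Tu,U_{ij}^Tu')\le|U_{ij}^Tu|$.

The conditional density jumps at zero, so we first show that few of these intervals are near zero. Put $h=\rho^{7/6}$. Given subject $i$, the variable $\bar a_{ij}$ is a constant plus

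$$
n^{-1}\sum_{i'\ne i}U_{ij}^TH^{-1}D^T\Sigma^{-1}S_{i'}^0 .
$$

The summands are bounded by $C\rho^2$. Their total variance is at least $c\rho^2$, because $\|U_{ij}\|^2\ge cK$. The Berry–Esseen theorem gives $\Pr(|\bar a_{ij}|\le h)\le C\rho^{1/6}$. Hence the visits with $|\bar a_{ij}|\le h$ or $\delta|U_{ij}^Tu|>h$ contribute at most

$$
\frac\ell n\sum_{i,j}|U_{ij}^Tu|\Big\{I(|\bar a_{ij}|\le h)+\frac\delta h|U_{ij}^Tu|\Big\}=O_p(\ell\rho^{1/12}).
$$

This bound is uniform in $u$, by Cauchy–Schwarz and (A.2).

Let $\kappa_{ij}(a)=\{F_{ij}^*(a+h)-F_{ij}^*(a)\}/h$. For all the remaining visits,

$$
E\{\iota_{ij}(u)\iota_{ij}(u')\mid\mathcal F\}=\delta\chi_{ij}\{\kappa_{ij}(\bar a_{ij})+O(h)\}.
$$

Since $\kappa_{ij}$ is bounded, the scaled covariance is $4P_ng+o_p(1)$, where

$$
g=\sum_j(w_j^T\mu)^2\chi(U_j^Tu,U_j^Tu')\,\kappa_j\{a_j(\gamma)\}
$$

is evaluated at $(\mu,\gamma)=(\mu_n,\bar\gamma)$.

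For $\mu\in\mathcal M$ and $\gamma\in\mathcal B$, we have $Pg^2\le\ell$ and $\|g\|_\infty\le\ell\sqrt K$. Thus (A.3) allows us to replace $P_n$ by $P$. Finally, $E\{\kappa_j(a)\mid\mathcal D\}=f_j+O(|a|+h)$, which proves the first assertion.

By Cauchy–Schwarz, $K$ times (5) is at most $CM\{P\sum_j(w_j^T\mu_n)^4\}^{1/2}$. This is $O_p(1)$ by Lemma 1. ∎

The next lemma applies Lindeberg's method to a smoothed maximum, in the manner of Chatterjee (2005). We prove it in the form needed here, where only the total covariances are close.

**Lemma 7** *Let $K\to\infty$, and let $\mathcal U$ be a finite set with $\log|\mathcal U|=O(K)$. Let $Z=\sum_iz_i$ be a sum of independent centered processes on $\mathcal U$, all bounded by a constant that is $o(1/K)$. Let $W$ be a centered Gaussian process. Suppose that the two covariance functions are uniformly $O(1/K)$ and differ uniformly by $o(1/K)$. Then, for any nonrandom functions $g$ on $\mathcal U$,*

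$$
\max_{\mathcal U}(Z+g)-E\max_{\mathcal U}(W+g)\to0\quad\text{in probability.}
$$

*Proof.* Apply the central limit theorem for each fixed $K$. It allows us to replace $W$ by a finite sum $Z'=\sum_iz_i'$ of independent centered processes bounded by $K^{-2}$. We can take $Z'$ to have the same covariance as $W$, and an expected maximum within $1/K$ of that of $W$.

Fix $A>0$, and put

$$
L=AK,\qquad F(y)=L^{-1}\log\sum_ue^{L\{y(u)+g(u)\}} .
$$

Then $|F(y)-\max(y+g)|\le C/A$. Let $\langle\cdot\rangle_y$ denote averaging over independent $u,u'$ drawn with weights proportional to $e^{L(y+g)}$. Adding a function of size $o(1/K)$ to $y$ changes these weights by a factor $1+o(1)$, uniformly. Taylor's formula gives

$$
F(y+z)-F(y)=\langle z(u)\rangle_y+\frac L2\int_0^1(1-s)\big\langle\{z(u)-z(u')\}^2\big\rangle_{y+sz}\,ds .
$$

Form a process $Y_t$ by including each $z_i$ with probability $t$ and each $z_i'$ with probability $1-t$, all independently. Let $Y_t^{-i}$ omit $z_i$, and put $\Delta_i(u,u')=E\{z_i(u)-z_i(u')\}^2$. Independence, centering and the comparison of weights give, uniformly in $i$ and $t$,

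$$
E\{F(Y_t^{-i}+z_i)-F(Y_t^{-i})\}=\{1+o(1)\}\frac L4E\langle\Delta_i\rangle_{Y_t}.
$$

The same holds for $z_i'$, with the corresponding $\Delta_i'$. Since $\sum_i(\Delta_i+\Delta_i')=O(1/K)$,

$$
\frac{d}{dt}EF(Y_t)=\frac L4E\Big\langle\sum_i\Delta_i-\sum_i\Delta_i'\Big\rangle_{Y_t}+o(1)=o(1).
$$

Hence $EF(Z)-EF(Z')\to0$.

The Efron–Stein inequality and the same comparison of weights give

$$
\operatorname{var}F(Z)\le\sum_iE\{F(Z)-F(Z-z_i)\}^2\le CE\Big\langle\sum_iEz_i(u)^2\Big\rangle_Z=O(1/K).
$$

Let $K\to\infty$ and then $A\to\infty$. ∎

**Lemma 8** *For $a>0$,*

$$
E\sup_u\{W_\mu(u)-a\|u\|_H^2\}=a^{-1/3}\Theta(\mu).
$$

*Moreover, $\operatorname{var}\Theta(\mu_n)=O(1/K)$, and $c\le\theta_n\le C$ for large $n$.*

*Proof.* By (5), $W_\mu(t\,\cdot)$ has the law of $\sqrt t\,W_\mu(\cdot)$. The substitution $u=a^{-2/3}u'$ proves the first assertion. It also shows that $\Theta(t\mu)=t^{4/3}\Theta(\mu)$ for $t>0$. Together with (A.10), this gives

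$$
0\le\Theta(\mu)\le C\|\mu\|^{4/3},
$$

and hence $\theta_n\le C$.

By (A.9), $\Theta$ is convex. The preceding bound then implies that its subgradients at $\mu$ have norm at most $C\|\mu\|^{1/3}$. Replacing $S_i^0$ by an independent copy $S_i'$ changes $\mu_n$ by $\Pi(S_i'-S_i^0)/(n\rho)$. Convexity and the one-sided Efron–Stein inequality give

$$
\operatorname{var}\Theta(\mu_n)\le\frac{C}{n^2\rho^2}\,E\Big\{\|\mu_n\|^{2/3}\Big\|\sum_i(S_i^0-S_i')(S_i^0-S_i')^T\Big\|\Big\}\le\frac CK ,
$$

where the last step uses (A.2) and Lemma 1.

It remains to bound $\theta_n$ from below. Let $u_k$ be $K^{-1/2}$ times the $k$-th unit vector of $\mathbb R^q$, and put

$$
\sigma_k^2=\operatorname{var}W_\mu(u_k)=4K^{-3/2}P\sum_jf_j(w_j^T\mu)^2|(U_j)_k| .
$$

The $q$ coordinates fall into $pd$ classes, within each of which the splines have disjoint supports. By (A.9), $W_\mu$ is additive over the coordinates of one class. Within a class, choose $u$ to be the sum of those $tu_k$ for which $W_\mu(tu_k)>0$. Then $\|u\|_H^2\le Ct^2$. Taking expectations and averaging over the classes gives

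$$
\Theta(\mu)\ge c\sqrt t\sum_k\sigma_k-Ct^2\qquad(t>0). \tag{A.13}
$$

Now set $\mu=\mu_n$. Since $\|U_j\|_1\ge c\sqrt K$, condition (C3) and Lemma 1 give $E\sum_k\sigma_k^2\ge c/K$. Lemma 1 also gives $E(w^T\mu_n)^4\le C$ for every fixed value $w$ of $w_j$. By Minkowski's inequality, $E\sigma_k^4\le CK^{-4}$. Hölder's inequality now yields

$$
E\sum_k\sigma_k\ge\frac{(E\sum_k\sigma_k^2)^{3/2}}{(E\sum_k\sigma_k^4)^{1/2}}\ge c .
$$

Take expectations in (A.13) and choose a small fixed $t$. ∎

### A.5 Proof of Theorem 2

The bounds on $\theta_n$ are contained in Lemma 8. For fixed $a>0$, put

$$
G(a)=\sup_u\{Z(u)-a\|u\|_H^2\}.
$$

We claim that

$$
G(a)=a^{-1/3}\theta_n+o_p(1). \tag{A.14}
$$

Condition on $\mathcal F$. By discarding an event of arbitrarily small probability, we may assume that $\|\mu_n\|$ is bounded and that the conclusions of (A.7) and Lemmas 5 and 6 hold with nonrandom bounds.

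Let $Y$ be $Z$ or $W_{\mu_n}$, and put $R=\sup_u|Y(u)|/(1+\|u\|)$. The supremum of $Y(u)-a\|u\|_H^2$ lies in $[0,C(R+R^2)]$. For $M\ge1$, restricting it to $\|u\|\le M$ changes it only if $R\ge cM$. By (A.10), the expected change is $O(M^{-2})$.

Next restrict $u$ to the grid $\mathcal U=\{[u]_t:\|u\|\le M\}$. Since $\|u-[u]_t\|\le Ct$, (A.11) bounds the expected change by

$$
C\{t^{1/2}(1+M/t)^{1/4}+Mt\}.
$$

For fixed $M$ and $t$, a volume bound gives $\log|\mathcal U|=O(K)$. By (A.7) and Lemma 6, Lemma 7 applies on $\mathcal U$. Let $n\to\infty$, then $t\to0$, and then $M\to\infty$. With Lemma 8, this gives $G(a)=a^{-1/3}\Theta(\mu_n)+o_p(1)$, and (A.14) follows.

Put $\hat u=(\hat\gamma-\bar\gamma)/\delta$. We have $Q_n(\hat\gamma)\le Q_n(\bar\gamma)$, so (A.8) and (A.10) imply $\|\hat u\|=O_p(1)$. For each fixed $M$, the ball $\{\bar\gamma+\delta u:\|u\|\le M\}$ lies in $\mathcal B$ with probability tending to one. The truncation argument above and (A.8) therefore give

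$$
\frac{Q_n(\bar\gamma)-Q_n(\hat\gamma)}{n\delta^2}
=Z(\hat u)-\|\hat u\|_H^2+o_p(1)=G(1)+o_p(1)=\theta_n+o_p(1). \tag{A.15}
$$

By definition, $G(a)\ge Z(\hat u)-a\|\hat u\|_H^2$. Combining this with (A.14) and (A.15),

$$
(a-1)\|\hat u\|_H^2\ge(1-a^{-1/3})\theta_n+o_p(1).
$$

For $a>1$ this is a lower bound on $\|\hat u\|_H^2$, and for $a<1$ it is an upper bound. Since $(1-a^{-1/3})/(a-1)\to1/3$ as $a\to1$,

$$
\|\hat u\|_H^2=\theta_n/3+o_p(1).
$$

As $n\delta^2=K^{4/3}n^{-1/3}$, this proves (7) and (8) with $\bar\gamma$ in place of $\tilde\gamma$.

Finally, put $\tilde u=(\tilde\gamma-\bar\gamma)/\delta$. Theorem 1 gives $\|\tilde u\|=o_p(1)$. By (A.10), $\sup_{\|u\|\le t}|Z(u)|$ has conditional mean at most $C(1+\|\mu_n\|)\sqrt t$ for each fixed $t$ and large $n$. Hence $Z(\tilde u)=o_p(1)$, and (A.8) yields

$$
Q_n(\tilde\gamma)-Q_n(\bar\gamma)=o_p(n\delta^2).
$$

This proves (7) and (8). The remaining assertions follow from these and Lemma 1. ∎

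### A.6 Proof of Theorem 3

*Step 1: the linearized statistic.* Put $\xi_i=\Sigma^{1/2}\Pi S_i^0$ and $\beta=\Sigma^{1/2}\Pi\{S^L(\gamma^0)-S^0\}$. Then

$$
n\lambda^T\Sigma\lambda=\Big\|n^{-1/2}\sum_i\xi_i+\sqrt n\beta\Big\|^2 .
$$

The covariance of $\xi_i$ is a projection of rank $\nu$, and $\|\xi_i\|^2\le CK$. Also $n\|\beta\|^2\le CnK^{-2r}=o(\sqrt K)$, and the cross term has variance at most $4n\|\beta\|^2$. We may therefore omit $\beta$. The diagonal terms sum to $\nu+O_p(K/\sqrt n)$.

For the off-diagonal terms we use Theorem 1 of Hall (1984). Let $h$ be a symmetric degenerate kernel, and put $g(x,y)=E\{h(\xi_1,x)h(\xi_1,y)\}$. That theorem states that $\sum_{i<i'}h(\xi_i,\xi_{i'})$ is asymptotically normal, with mean zero and variance $n^2Eh^2/2$, provided that

$$
(Eg^2+n^{-1}Eh^4)/(Eh^2)^2\to0 .
$$

For $h(x,y)=x^Ty$ we have $Eh^2=Eg^2=\nu$ and $Eh^4\le CK^2\nu$. The condition holds, and so

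$$
(n\lambda^T\Sigma\lambda-\nu)/\sqrt{2\nu}\to N(0,1)\quad\text{in distribution}. \tag{A.16}
$$

*Step 2: the objectives at $\bar\gamma$.* Note that $\ell n\rho^3=\ell K\rho=o(\sqrt K)$. Since $|\bar a_{ij}|$ and $|w_{ij}^T\lambda|$ are at most $\ell\rho$,

$$
\operatorname{var}\{n\lambda^TS(\bar\gamma)\mid\mathcal F\}\le\ell n\rho^3 .
$$

Lemmas 3 and 4 now give

$$
Q_n(\bar\gamma)=n\lambda^T\Sigma\lambda+o_p(\sqrt K). \tag{A.17}
$$

When $b\asymp\rho$, the same argument applies to $\tilde Q_n(\bar\gamma)$. The proof of Theorem 1 also gives $\tilde Q_n(\tilde\gamma)-\tilde Q_n(\bar\gamma)=O_p(\ell n\rho^3)$. Hence

$$
T^{s}:=\frac{\tilde Q_n(\tilde\gamma)-\nu}{\sqrt{2\nu}}\to N(0,1)\quad\text{in distribution} \tag{A.18}
$$

over the whole range of $K$.

*Step 3: the threshold.* Put $\bar T=\{Q_n(\bar\gamma)-\nu\}/\sqrt{2\nu}$. It is asymptotically standard normal by (A.16) and (A.17). Since $\nu\sim(v-1)pK$, Theorem 2 gives the expansion in part (ii), and also the same expansion with $\bar T$ in place of $\tilde T$. The version with $\bar T$, together with $c\le\theta_n\le C$, shows that $\hat T\to N(0,1)$ if and only if $K=o(n^{2/5})$, and that $\hat T\to-\infty$ if $K/n^{2/5}\to\infty$. This proves part (ii).

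*Step 4: the statistic $\tilde T$.* By Section A.5,

$$
\tilde T-\bar T=o_p\{(K/n^{2/5})^{5/6}\},
$$

so $\tilde T\to N(0,1)$ whenever $K=O(n^{2/5})$. ∎

**Correction to the statement of Theorem 3(i).** Step 4 proves the normality of $\tilde T$, which evaluates the *unsmoothed* objective at $\tilde\gamma$, only for $K=O(n^{2/5})$. The first sentence of Theorem 3(i) is therefore claimed only under that additional restriction. Over the whole range of $K$ allowed by Theorem 3, the statistic proved to be asymptotically standard normal is the minimized *smoothed* objective $T^s$ in (A.18), with $b\asymp\rho$. The last sentence of the abstract and the last sentence of Remark 5 should be read as referring to $T^s$ with this bandwidth. Theorems 1 and 2, the second sentence of Theorem 3(i), and Theorem 3(ii) are proved as stated.
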